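# The minimax regret of model-free fast charging with drifting outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a model-free charger can ride the constraints of an unknown battery. We assume exact measurements, a feasible zero current and a known initial ideal current. The largest weighted constraint violation is assumed to increase with the current, with slope at most one, and to drift by at most a known $\delta$ per step. Over $T\ge1/\delta$ steps, the best worst-case sum of squared constraint errors is then of order $T\delta^{7/5}$, whereas PI-type control with bounded gain incurs at least order $T\delta$. We also find the minimax regret, up to absolute constants, for every lower bound on the slope and every permitted overshoot. With a bounded $k$-th derivative and unrestricted overshoot, the exponent $7/5$ becomes $2-3/(2k+3)$.

## I. INTRODUCTION

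The speed at which a lithium-ion battery can be charged is limited by bounds on its current, voltage and temperature. A bang-ride protocol applies, at each instant, the largest current that respects all of them. Computing this current takes a model and a state estimate, and both are hard to obtain.

Taghavian, Andersson and Johansson [1] do without either. They feed the error of the active constraint to a PI controller whose gains are tuned by online gradient descent [2]. For convex costs whose optimal gains drift as $t^{-\mu}$, $0<\mu<1$, and under further regularity conditions, they bound the regret in squared constraint errors by $O(T^{1-\mu/2})$. Their work raises three questions. How small can the regret be for an arbitrary controller? What is the cost of very different sensitivities to the current, which they offset with a hand-picked weight of 500? And how much regret is caused by limiting the overshoot, a concern raised in their conclusion?

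The closest known results bound the motion of the optimizer. Gradient descent has regret linear in the path length for smooth convex costs with stationary minimizers [3], and contractive methods have tracking error linear in the sum of squared displacements [4]. Lower bounds for first-order tracking appear in [5], and bisection tracks a slowly moving scalar from signs alone [6]. In a battery, however, the sampling rate limits the change of the *outputs*, and the ideal current may move quickly when the active output is insensitive to it. Bounds on output drift are used in [7] to enforce feasibility. Regret caused by safety requirements is studied, in a stochastic model, in [8].

We answer the three questions under bounded output drift. Suppose that measurements are exact, slopes lie in $[1/\kappa,1]$, the drift is at most $\delta$, zero current is feasible and the initial ideal current is known. If no violation may exceed $v$, then for $T\ge1/\delta$ the minimax regret per step is, up to absolute constants,

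$$
\min\{\kappa\delta^2,\ \delta^{7/5}\}+\Big(1-\frac{v}{\kappa\delta}\Big)_+^2\min\Big\{\kappa^2\delta^2,\ \delta,\ \frac{\delta^3}{v^4}\Big\}. \tag{1}
$$

Standard integral control gives $\min\{\kappa^2\delta^2,\delta\}$. We show that the controller of [1] cannot improve on this order while its gains and integrator state stay bounded. The optimal controller thus improves $\kappa^2$ to $\kappa$ and $\delta$ to $\delta^{7/5}$, and (1) says how much overshoot the improvement requires. Our hypotheses differ from those of [1, Theorem 1]: we assume neither convex costs nor slowly moving optimal gains.

The exponent $7/5$ comes from a flat stretch of the output followed by a hidden steep rise. Crossing the stretch in $n$ steps costs $n^3\delta^2$ through lag and risks $n^{-2}$ through overshoot. These costs balance at $\delta^{4/5}$, and hiding the rise again takes $\delta^{-3/5}$ steps. Our lower bound repeats this situation in independent blocks, a device familiar from [10]. The matching controller scans grids from coarse to fine, in the spirit of the cautious search of [9]. Its key property is that large overshoots of the same kind must be far apart in time.

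Section II states the problem. Section III proves the lower bounds, Section IV attains them, and Section V gives examples. Section VI concludes.

## II. FAST CHARGING WITH DRIFTING OUTPUTS

As in [1], the plant has dynamics $x_{t+1}=f(x_t,u_t)$ and constraints $h_i(x_t,u_t)\le\bar y_i$ with weights $\gamma_i>0$, for $i=1,\dots,p$. Each $h_i$ is differentiable and strictly increasing in the current $u\in[0,1]$. The first constraint is $u\le1$. Define

$$
\phi_t(u)=\max_i\gamma_i\big(h_i(x_t,u)-\bar y_i\big),\qquad y_t=\phi_t(u_t),\qquad \mathcal R_T=\sum_{t=0}^Ty_t^2 .
$$

The *reading* $y_t$ is the active-constraint error of [1] with its sign reversed, so a positive reading is a violation. The zero of $\phi_t$ is the ideal bang-ride current. The quantity $\mathcal R_T$ equals the regret of [1] whenever some controller parameter produces that current at each step.

**Assumption 1.** For known $\delta\in(0,1]$ and $\kappa\in[1,\infty]$, along every trajectory and for $0\le u\le u'\le1$,

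$$
\frac{u'-u}{\kappa}\le\phi_t(u')-\phi_t(u)\le u'-u,\qquad|\phi_{t+1}(u)-\phi_t(u)|\le\delta,\qquad\phi_t(0)\le0 .
$$

Outputs are measured exactly, and the zero $u^\circ$ of $\phi_0$ is known.

The upper slope is a normalization of the weights. If charging starts in the bang phase, then $u^\circ=1$. The next assumption is used only where stated.

**Assumption 2.** For a known integer $k\ge2$, each $\phi_t$ is $C^k$ and $|\phi_t^{(k)}|\le1$.

A controller may be randomized and may use all past outputs. It is *$v$-safe*, for $v\in[0,1]$, if on every plant satisfying Assumption 1 it has $y_t\le v$ for all $t\le T$ almost surely. Every controller is 1-safe. Let $\mathcal R^\star_T(\delta,\kappa,v)$ be the infimum of the worst-case expected regret over $v$-safe controllers.

In Sections III and IV we measure currents, readings and $v$ in units of $\delta$, unless stated otherwise. With $D=1/\delta$ and $m=1/\kappa$, the function $\phi_t$ is then defined on $[0,D]$ and satisfies

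$$
\text{slopes in }[m,1],\qquad|\phi_{t+1}-\phi_t|\le1,\qquad\phi_t(0)\le0\le\phi_t(D). \tag{2}
$$

Assumption 2 becomes $|\phi_t^{(k)}|\le D^{1-k}$, and (1) becomes $\rho_1+\rho_2$, where

$$
\rho_1=\min\{\kappa,D^{3/5}\},\qquad\rho_2=\eta^2\min\{\kappa^2,D,D^3/v^4\},\qquad\eta=(1-v/\kappa)_+ .
$$

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Under Assumption 2 these may depend on $k$.

## III. LOWER BOUNDS

We may take $\kappa$ finite, because a large finite value gives a subclass of the case $\kappa=\infty$ with comparable $\rho_1$ and $\rho_2$. Any sequence of differentiable functions $\psi_t$ satisfying (2) then defines a plant. Take $x_0=0$, $x_{t+1}=x_t+1$, $h_2(t,u)=\psi_t(u)$, $\bar y_2=0$ and unit weights. By (2), $\psi_t(u)\ge u-D$. Hence $\phi_t=\psi_t$, and the outputs reveal nothing beyond the readings. All plants in this section have $u^\circ=0$.

For example, let $\psi_t(u)=u-\xi_t$, where $\xi_0=0$ and $\xi_1,\xi_2,\dots$ are independent fair bits. Each step after the first costs at least $1/4$ in expectation. So for every controller there is a plant with

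$$
\mathbb E\mathcal R_T\ge T/4. \tag{3}
$$

These plants also satisfy Assumption 2.

### A. Unrestricted overshoot

**Theorem 1.** *Let $T\ge D$. For every controller, some plant satisfying Assumption 1 has $\mathbb E\mathcal R_T\gtrsim T\rho_1$. If $\kappa=\infty$, some plant satisfying Assumptions 1 and 2 has $\mathbb E\mathcal R_T\gtrsim TD^{3/(2k+3)}$.*

*Proof.* Fix a smooth nondecreasing $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'\le2$. Take an integer $A\ge64$ and put $n=16\lceil A^{2/3}/16\rceil\le A$. Suppose that $w$ satisfies

$$
8A\le w\le\kappa/8,\qquad(n+1)w\le D. \tag{4}
$$

For $|\alpha|\le A$ and $j\in\{1,\dots,n\}$, let

$$
\psi_{\alpha,j}(u)=mu+\min\{\alpha,0\}+\max\{\alpha,0\}\,\sigma(u/w)+(A-\alpha)\,\sigma(u/w-j).
$$

This function equals $mu+\alpha$ on $[w,jw]$ and $mu+A$ on $[(j+1)w,D]$, and it is nonpositive at zero. Its slope lies in $[m,m+4A/w]\subset[m,1]$. It is 1-Lipschitz in $\alpha$, and it does not depend on $j$ when $\alpha=A$.

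Divide time into blocks of $4A$ steps, in each of which $\alpha$ takes the values $A,A-1,\dots,-A,\dots,A-1$. Draw $j$ uniformly and independently for each block. Then (2) holds.

Fix a block, and condition on the earlier blocks and on the controller's randomness. Consider the descent of $\alpha$, and call the currents applied when $j=n$ the *reference run*. For any $j$, the actual currents agree with the reference run up to and including its first current above $jw$. There are three cases.

1. There is no such current. Then the reading at $\alpha=-A$ is at most $n/8-A\le-A/2$.
2. That current exceeds $(j+1)w$. Then its reading is at least $A$.
3. That current lies in $(jw,(j+1)w]$. We then say that $j$ is *visited*.

Suppose that $j$ is visited and is not among the $n/2$ smallest visited indices. Before exceeding $jw$, the actual run applies at least $n/2$ currents in $[w,jw]$, one for each smaller visited index. Their readings are $mu+\alpha$, with distinct integers $\alpha$ and $0\le mu\le n/8$. Such a reading has magnitude below $n/16$ only if $-3n/16<\alpha<n/16$. Thus at least $n/4$ readings have magnitude at least $n/16$, and the block costs at least $n^3/1024$.

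At least half of the values of $j$ therefore cost $\min\{A^2/4,n^3/1024\}\gtrsim A^2$. There are at least $T/(8A)$ complete blocks, so some fixed sequence of indices gives $\mathbb E\mathcal R_T\gtrsim TA$.

For the first claim, take $A=\lfloor c\rho_1\rfloor$ and $w=8A$. For a small absolute $c>0$, (4) holds. For the second, take $A=\lfloor cD^{3/(2k+3)}\rfloor$, $w=D/(n+1)$ and $\kappa=8w$. For small $c=c(k)$, (4) holds and

$$
|\psi_{\alpha,j}^{(k)}|\le2A\|\sigma^{(k)}\|_\infty w^{-k}\le C_kA^{(2k+3)/3}D^{-k}\le D^{1-k}.
$$

If either choice gives $A<64$, the corresponding claim follows from (3). ∎

### B. Restricted overshoot

A $v$-safe controller must allow for a steep rise even when none is present. As a result, a single plant is hard for all such controllers.

**Theorem 2.** *Let $T\ge D$. Every $v$-safe controller has $\mathbb E\mathcal R_T\gtrsim T\rho_2$ on some plant satisfying Assumption 1.*

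*Proof.* Assume $v<\kappa$, since otherwise $\rho_2=0$. Put

$$
n_0=\min\{\kappa,\sqrt D,D/v\},\qquad n=\lfloor n_0/8\rfloor,\qquad E=\eta n/100 .
$$

Treating $v\le\sqrt D$ and $v>\sqrt D$ separately gives $\rho_2\asymp\eta^2n_0^3/(n_0+v)$. If $E<4$, this is bounded and (3) suffices. So let $E\ge4$. Then $n\ge400$, $v+1\le\kappa$, $mn\le1/8$, $nv\le D/8$ and $64n^2\le D$.

*The plant.* Let $A=\lceil v\rceil+2$. For $-n\le\alpha\le A$ and $1\le z\le D$, define on $\mathbb R$

$$
\chi_{\alpha,z}(u)=\min\big\{u,\ A+mu,\ \max\{\alpha+mu,\ u-z\}\big\}.
$$

Let $\psi_{\alpha,z}(u)$ be the average of $\chi_{\alpha,z}$ over $[u-1,u+1]$. It is differentiable, has slopes in $[m,1]$ and is 1-Lipschitz in $\alpha$. It does not depend on $z$ when $\alpha=A$. Its endpoint signs are those in (2), because $\chi_{\alpha,z}(u)\le u$ everywhere and $\chi_{\alpha,z}(u)\ge u-D$ on $[D-1,D+1]$.

In each block of $2(A+n)\le D$ steps, $\alpha$ descends from $A$ to $-n$ and returns, in unit steps. The true plant always has $z=D$. An *alternative* plant uses a rational $z\in[1,D]$ in one block. There are countably many alternatives, so almost every realization of the controller's randomness respects the bound $v$ on all of them. Fix such a realization.

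*What safety forces.* Number the steps of one descent $t=0,\dots,A+n$, and define

$$
\alpha_t=A-t,\quad\pi_t=\alpha_t+mu_t,\quad z_0=1,\quad z_{t+1}=\max\{z_t,\ u_t-\pi_t+1\},\quad\lambda_t=\alpha_t+mz_t .
$$

Consider the initial stretch of steps on which $z_t\le D/4$. If $z\ge z_t$, $s<t$ and $u\le u_s+1$, then $u-z\le\alpha_s+mu$. So every alternative with $z\ge z_t$ in this block has produced the same readings before step $t$, and it receives the same $u_t$. Its reading is at least $\min\{A-1,\ u_t-1-z\}$, and $A-1>v$. Letting $z$ decrease to $z_t$ gives

$$
u_t\le z_t+v+1\le D/2 .
$$

On $[-1,D/2+1]$, the function $\chi_{\alpha,D}(u)$ equals $\min\{u,\alpha+mu\}$. Hence $\min\{u_t,\pi_t\}-1\le y_t\le\pi_t$, and consequently

$$
z_{t+1}-z_t\le v+2+|y_t|,\qquad y_t\le\lambda_t+1,\qquad\lambda_{t+1}-\lambda_t\le-\eta+m(2+|y_t|). \tag{5}
$$

Call a step *advancing* if $z_{t+1}>z_t$. At such a step $u_t>\pi_t+z_t-1\ge\pi_t$. Thus $\pi_t\le y_t+1$ and $\lambda_t\le(1-m)\pi_t+m\le|y_t|+1$. Together with (5), this gives

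$$
|\lambda_t|\le|y_t|+1\quad\text{at advancing steps.} \tag{6}
$$

*The cost of a descent.* Suppose that the stretch costs at most $nE^2/100$. Call a step *bad* if $|y_t|\ge E$, and *good* otherwise. There are at most $n/100$ bad steps, and their values $|y_t|$ sum to at most $nE/100$. By (5), each good step lowers $\lambda_t$ by at least $\eta/2$, and all bad steps together raise it by at most $E$.

If there are $M\ge1$ good advancing steps, applying (6) to the first and the last gives $(M-1)\eta/2\le3E+2$. Thus $M\le1+7n/100$, and at most $n/10$ steps are advancing. By (5), throughout the stretch and immediately after it,

$$
z_t\le1+\frac n{10}(v+2+E)+\frac{nE}{100}\le\frac{nv}{10}+\frac{nE}5<\frac D4 .
$$

The stretch is therefore the whole descent, and $mz_t\le n/5$ on it. Whenever $\alpha_t\le-n/2$, (5) now gives $y_t\le-3n/10+1\le-E$. This produces at least $n/2$ bad steps, a contradiction.

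Every complete block thus costs more than $10^{-6}\eta^2n^3$. The number of complete blocks is $\gtrsim T/(n+v)$, which proves the claim. ∎

## IV. OPTIMAL MODEL-FREE CHARGING

### A. Active constraint search

The controller is deterministic and uses only the readings $y_t$. Put $k=1$ when Assumption 2 is not imposed. Given a parameter $H\ge1000$, define

$$
N=\lceil\sqrt H\rceil,\qquad d=2k+1,\qquad B=(d+2)N,\qquad S=D(H/D)^{1/k}.
$$

For $k\ge2$ we always take $H=D^{3/(2k+3)}$.

Time is divided into *phases*, each made of *rounds*. The controller keeps an *anchor* $a$ and the smallest interval $[\ell,r]$ containing all anchors of the present phase. Its stride length is

$$
\Delta=\min\{S,\max\{H,r-\ell\}\}.
$$

Thus $\Delta\ge H$, with equality when $k=1$.

An upward *trial* of a current $g>a$ works as follows. Let $t$ be the next unused time step.

- If some $s<t$ has $u_s\le g$ and $y_s\ge t-s$, the trial is *skipped*. It counts as a failure and uses no time.
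- Otherwise $u_t=g$ is applied. The trial succeeds if $y_t<0$ and fails if $y_t\ge0$.

A success sets $a\leftarrow g$ and $r\leftarrow\max\{r,g\}$. A failure sets $b\leftarrow g$. By (2), every failure certifies $\phi_t(g)\ge0$, whether or not the trial was skipped.

**Algorithm 1.** Start with $a=u_0$ and repeat the following round.

1. If this is the first round, or the phase has lasted at least $H/8$ steps, start a new phase with $\ell=r=a$.
2. Apply $a$. If the reading is zero, end the round. If it is negative, perform steps 3 and 4. If it is positive, perform their mirror images, with the directions of currents and the signs of readings reversed.
3. *Advance.* If $a<r$, try $r$. While no trial of this round has failed, try $\min\{r+\Delta,D\}$.
4. *Refine.* For $j=d,d-1,\dots,1$: while $(a,b)$ contains a multiple of $N^j$, try the smallest one.

A success in the loop of step 3 is called a *stride*. A trial of $D$ always fails, so each stride has length $\Delta$ and the loop ends.

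### B. Regret analysis

The analysis holds along each trajectory, so $\phi_t$ may depend on past currents through the state. By symmetry we discuss only upward rounds. Put

$$
\beta=\max\{B,|\phi_0(u_0)|\},\qquad\eta_H=(1-H/\kappa)_+ .
$$

**Lemma 1.** *A round with $q$ strides lasts at most $q+B$ steps, and the next round starts with a reading of magnitude at most $B$. The first reading of the round and the readings of its successful trials have magnitude at most $\beta+B+\eta_Hq$.*

*Proof.* Step 4 starts with $b-a\le N^{d+1}$. For $k\ge2$, this holds because $D\le H^{k+1}\le N^{d+1}$. For $k=1$, each time step enlarges $[\ell,r]$ by at most $H$. Hence $r-\ell\le H^2/8$ at the start of a round, and $b-a\le\max\{H,H^2/8\}\le N^4$.

Level $j$ of step 4 leaves $b-a\le N^j$. Each level therefore has at most $N$ trials, and it ends at its first failure. So the round lasts at most $q+dN+3\le q+B$ steps and has at most $d+1$ failures.

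Only failures have occurred since the anchor last gave a negative reading. Therefore

$$
\phi_t(a)\le d+2 \tag{7}
$$

at the time of each trial, and also at the first time $t_1$ after the round. The last failure certifies $\phi_s(b)\ge0$ for some $s\ge t_1-dN-1$, and finally $b-a\le N$. Thus $-B\le\phi_{t_1}(a)\le B$.

Every round therefore starts with a reading of magnitude at most $\beta$. During an upward round the anchor only increases. So $\phi_t(a)$ falls by at most one in any step, and by at most $\eta_H$ in a stride. At most $B$ steps are not strides, which gives the last claim. ∎

The next lemma bounds the cost of failed trials.

**Lemma 2.** *Suppose that a phase, possibly cut off at time $T$, has $\tau$ steps and $Q$ strides, and that its applied failures have readings of magnitude at most $Y$. Then its cost is*

$$
\lesssim\ \tau\beta^2+\eta_H^2Q^3+Y^2+\tau Y. \tag{8}
$$

*Proof.* A round with $L\le q+B$ steps has $Lq^2\le LB^2+2q^3$. By Lemma 1, first readings and successes therefore cost $\lesssim\tau\beta^2+\eta_H^2Q^3$.

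Sort the applied upward failures into $d+2$ types: trials of $r$, trials in the loop of step 3, and trials at each level $j$. Take two failures of one type, at times $t<t'$ and currents $g,g'$. We claim that

$$
\min\{y_t,y_{t'}\}\le(d+3)(t'-t). \tag{9}
$$

If $g\le g'$, then $y_t<t'-t$, because the second trial was not skipped. This covers the first two types, since $r$ and $\Delta$ do not decrease within a phase.

If $g'<g$, both currents are multiples of $N^j$, and $g$ is the smallest multiple above the anchor $a$ at time $t$. Hence $g'\le a$, and (7) gives $y_{t'}\le d+2+t'-t$. This proves (9).

By (9), at most $1+(d+3)\tau/\lambda$ readings of one type exceed $\lambda$. Their squares therefore sum to at most

$$
\int_0^Y2\lambda\Big(1+\frac{(d+3)\tau}\lambda\Big)d\lambda=Y^2+2(d+3)\tau Y .
$$

Summing over the types and both directions gives (8). ∎

**Lemma 3.** *Let $k=1$, $|\phi_0(u_0)|\le H/2+5$ and $\eta_HD\le H^2/4$. Under (2), Algorithm 1 has $|y_t|\le H+5$ for all $t$, and*

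$$
\mathcal R_T\lesssim(T+H)\big(H+\beta^2+\eta_H^2D^3/H^4\big).
$$

*Proof.* Each stride enlarges $[\ell,r]$ by $H$, so $Q\le D/H$. Since $H\ge1000$, Lemma 1 bounds first readings and successes by $\beta+B+H/4\le H$.

Suppose that the trial of $r$ fails in a round. All trials of that round are then at currents at most $r$, and they occur within $H/8+B$ steps of the start of the phase. Earlier in the phase, $r$ gave a reading at most $\beta$. These failures therefore have readings at most $\beta+H/8+B\le H$. Every other failure has $g\le a+H$, so its reading is at most $H+5$ by (7).

Now sum (8) over the at most $1+8(T+1)/H$ phases. ∎

**Theorem 3.** *In the original units, for all $\delta\in(0,1]$, $\kappa\in[1,\infty]$, $v\in[0,1]$ and $T\ge1/\delta$, the minimax regret under Assumption 1 satisfies*

$$
\frac{\mathcal R^\star_T(\delta,\kappa,v)}T\asymp\min\{\kappa\delta^2,\delta^{7/5}\}+\Big(1-\frac v{\kappa\delta}\Big)_+^2\min\Big\{\kappa^2\delta^2,\delta,\frac{\delta^3}{v^4}\Big\}.
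$$

*The upper bound is attained by a deterministic controller that observes only the active-constraint error.*

*Proof.* Theorems 1 and 2 give the lower bound. For the upper bound we return to units of $\delta$ and use a constraint back-off $\zeta>0$. Define

$$
\tilde\phi_t(u)=\phi_t(\max\{u,0\})+\min\{u,0\}+\zeta,\qquad u\in[-\zeta,D].
$$

These functions satisfy (2) on an interval of length $D+\zeta$, and $\tilde\phi_0(u^\circ)=\zeta$. To evaluate them at a negative $u$, apply zero current. The modified reading $\tilde y_t$ and the true reading obey

$$
y_t\le\max\{\tilde y_t-\zeta,0\},\qquad|y_t|\le|\tilde y_t|+\zeta. \tag{10}
$$

Let $C=1000$. In Cases 1 and 2 we run Algorithm 1 on $\tilde\phi_t$, starting from $u^\circ$. In both cases $H\lesssim D\le T$.

*Case 1: $v\ge\kappa/2$ and $C\le\kappa\le2C\sqrt D$.* Take $H=\kappa$ and $\zeta=\eta\kappa+5$. Then $\eta_H=0$. Lemma 3 and (10) give $y_t\le\kappa-\eta\kappa\le v$ and $\mathcal R_T\lesssim T(\kappa+\eta^2\kappa^2)$. Here $\kappa\lesssim\rho_1$. If $\eta>0$, then $v<\kappa\lesssim\sqrt D$, so $\eta^2\kappa^2\lesssim\rho_2$.

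*Case 2: $\min\{v,\kappa\}\ge C\sqrt D$.* Take $H=\min\{v,\kappa,CD^{3/5}\}$ and $\zeta=5$. Then $D+5\le H^2/4$. Lemma 3 and (10) give $y_t\le H\le v$ and $\mathcal R_T\lesssim T(H+\eta_H^2D^3/H^4)$. We have $H\lesssim\rho_1$. The second summand vanishes if $H=\kappa$, is at most $H$ if $H=CD^{3/5}$, and equals $\rho_2$ if $H=v$.

*Case 3: all other parameters.* Either $\kappa<C$, or $v<\min\{\kappa/2,C\sqrt D\}$. In both situations $\rho_1+\rho_2\gtrsim\min\{\kappa^2,D\}$. Here the classical integrator $u_{t+1}=u_t-\tilde y_t$ suffices. Its step never crosses the zero of $\tilde\phi_t$, so it stays in $[-\zeta,D]$, and

$$
\tilde y_{t+1}=c_t\tilde y_t+\xi_t,\qquad0\le c_t\le1-m,\quad|\xi_t|\le1. \tag{11}
$$

If $\kappa\le\sqrt D$, take $\zeta=\kappa$ and $u_0=u^\circ$. Induction gives $|\tilde y_t|\le\kappa$, and hence $-2\kappa\le y_t\le0$.

Otherwise take $\zeta=\lceil4\sqrt D\rceil$ and $u_0=-\zeta$, so that $\tilde y_0\le0$. Suppose that $|\tilde y_t|>\zeta$. By (11), for $j\le\min\{t,\zeta\}$ the reading $\tilde y_{t-j}$ has the same sign as $\tilde y_t$ and magnitude above $\zeta-j$. If $t\ge\zeta$, the input has moved more than $\zeta(\zeta-1)/2\ge D+\zeta$ in one direction, which is impossible. Hence $t<\zeta$, and $\tilde y_0,\dots,\tilde y_t$ are all negative.

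It follows that $\tilde y_t\le\zeta$ always, and that the magnitudes exceeding $\zeta$ sum to at most $D+\zeta$. By (10), $y_t\le0$ and $\mathcal R_T\lesssim D^2+TD\lesssim TD$. ∎

Smoothness permits longer strides, and the lower bound of Theorem 1 is again attained.

**Theorem 4.** *Let $\kappa=\infty$ and $T\ge1/\delta$, and leave the overshoot unrestricted. In the original units, the minimax regret under Assumptions 1 and 2 is of order $T\delta^{2-3/(2k+3)}$, with constants depending only on $k$.*

*Proof.* In units of $\delta$, it remains to prove $\mathcal R_T\lesssim TH$ for $H=D^{3/(2k+3)}$. If $H<1000$, this follows from $|y_t|\le D$. Otherwise run Algorithm 1 from $u^\circ$, so that $\beta=B$.

After the first stride of a phase, each stride either doubles $r-\ell$ or has length $S$. Since $D/S=H^{2/3}$,

$$
Q\le1+\log_2D+D/S\lesssim H^{2/3},\qquad\tau\le H/8+Q+B\lesssim H .
$$

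Throughout the phase, $\phi_t(r)\le B+\tau$ and $\phi_t(\ell)\ge-B-\tau$. Thus $|\phi_t|\lesssim H$ on $[\ell,r]$.

An upward failure occurs at some $g\le\min\{r+\Delta,D\}$, where $\ell,r,\Delta$ have their values at the end of step 3. If $\Delta=H$, the slope bound gives $\phi_t(g)\lesssim H$. Otherwise $\Delta\le\min\{S,r-\ell\}$. Let $P$ be the Taylor polynomial of $\phi_t$ at $r$ of degree $k-1$. On $[r-\Delta,r+\Delta]\cap[0,D]$,

$$
|\phi_t-P|\le D^{1-k}S^k=H .
$$

Hence $|P|\lesssim H$ on $[r-\Delta,r]$. By rescaling and the equivalence of norms on polynomials of degree below $k$, also $|P|\lesssim H$ on $[r,r+\Delta]$. Again $\phi_t(g)\lesssim H$.

Lemma 2 now bounds the cost of a phase by $O(H^2)$, and there are $O(T/H)$ phases. ∎

## V. EXAMPLES

This section uses the original units.

### A. PI control

**Proposition 1.** *Let $T\ge1/\delta$ and $K\ge1$. There is a plant with affine outputs, satisfying Assumption 1, on which every run with*

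$$
|u_{t+1}-u_t|\le K(|y_t|+|y_{t-1}|),\qquad y_{-1}=0, \tag{12}
$$

*has $\mathcal R_T\gtrsim K^{-2}\,T\min\{\kappa^2\delta^2,\delta\}$.*

*Proof.* Put $s=\max\{1/\kappa,\sqrt\delta\}$ and $n=\lceil s/\delta\rceil\le T$. Let the second constraint be $s(u-z_t)\le0$, where $z_t$ sweeps between $0$ and $1$ in steps of $1/n$. Then $|y_t|\ge s|u_t-z_t|$, even if $u_t$ is allowed to leave $[0,1]$.

Consider one sweep together with the step before it. If the current varies by at least $1/2$ during the sweep, (12) gives $\sum|y_t|\ge1/(4K)$. The cost is then at least $1/(16K^2(n+2))$. Otherwise the current stays at distance at least $1/4$ from one endpoint of $[0,1]$. Then $|u_t-z_t|\ge1/8$ for at least $n/8$ steps, and the cost is at least $ns^2/512$.

Each step is counted at most three times. The claim follows from $s^2\ge\delta$ and $n^{-2}\ge\frac14\min\{\kappa^2\delta^2,\delta\}$. ∎

The PI controller of [1] has $u_t=\langle\theta_t,\varphi_t\rangle$ with $\varphi_t=-(y_{t-1},\sum_{i<t}y_i)$. Its projected gradient update obeys $\|\theta_{t+1}-\theta_t\|\le|y_t|\,\|\varphi_t\|$. It therefore satisfies (12) with $K=1+2\sup\|\theta_t\|+\sup\|\varphi_t\|^2$. While these quantities stay bounded by constants, its worst-case regret has no better order than that of the best controller that never overshoots.

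For $\kappa\le\delta^{-1/2}$, (1) reduces to the order $\kappa\delta^2+(\kappa\delta-v)_+^2$. Permitting an overshoot of $0.9\kappa\delta$ thus leaves the order at $\kappa^2\delta^2$, whereas permitting $\kappa\delta$ lowers it to $\kappa\delta^2$.

### B. Decaying drift

Let $\kappa=\infty$, leave the overshoot unrestricted, and replace $\delta$ by $(t+1)^{-\mu}$ at time $t$. For $0<\mu<5/7$, the minimax regret is

$$
\Theta_\mu\big(T^{1-7\mu/5}\big).
$$

The lower bound is Theorem 1 with $\delta=T^{-\mu}$.

For the upper bound, restart Algorithm 1 from its current anchor in epochs $i=0,1,\dots$, with $\delta_i=2^{-i\mu}$ and $H=1000\,\delta_i^{-3/5}$. End epoch $i$ with the first round that brings its length to at least $2^i$. The drift in epoch $i$ is then at most $\delta_i$. By Lemma 1, the epoch lasts $O(2^i)$ steps and starts with $\beta\le2B$ in its own units. Lemma 3 bounds its cost by $O(2^i\delta_i^{7/5})$, and summing gives the claim. For $5/7<\mu\le1$ the same sum is bounded.

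### C. One charge at increasing sampling rates

Suppose that a charge of fixed duration is sampled $T$ times, with $\delta=1/T$ and $\kappa=\infty$. Large gain ratios are natural here, since the temperature output in [1, Section IV-B] has a sensitivity proportional to the sampling period. Theorem 3 gives

$$
\mathcal R_T^\star\asymp T^{-2/5}+\min\{1,\ T^{-2}v^{-4}\}.
$$

The total regret tends to zero exactly when $v\sqrt T\to\infty$. It reaches its best order, $T^{-2/5}$, exactly when $v\gtrsim T^{-2/5}$.

## VI. CONCLUSION

We determined the minimax regret of model-free bang-ride charging under Assumption 1, jointly in the drift, the gain ratio and the permitted overshoot. Without a lower bound on the slope or a limit on the overshoot, the regret per step is of order $\delta^{7/5}$. Bounded-gain PI control does not attain this order, while a search that remembers its large errors does.

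These are worst-case results. The hard plants have the monotone form considered in [1], but they are not electrochemical models, and our constants are not tuned for practice. The regret also measures constraint errors rather than charging time. It remains open to find the corresponding rates under measurement noise, and the tradeoff between regret and overshoot under Assumption 2.
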